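\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\avg}{\frac1m\sum_{j=1}^m}

\title{A damped prox-linear method and lower bounds for smooth convex minimization with many sampled constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many evaluations of single constraints are needed to solve a smooth convex program with $m$ functional constraints to accuracy $\epsilon$ in objective value and average violation. Suppose that the smoothness constants, the gradients, the diameter of the domain and the multipliers of the averaged Lagrangian are bounded by constants. We give a method that uses
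$\tO\big(m+\sqrt{m/\epsilon}+\min\{m\epsilon^{-1/4},(m/\epsilon)^{2/3}\}\big)$
evaluations of uniformly sampled constraints. We also prove lower bounds, in high dimension, for all randomized methods that query inside the domain and visit the constraints in an order independent of the oracle's answers. Up to logarithmic factors, the complexity in this model is
\[
\min\big\{m\epsilon^{-1/4},\ (m/\epsilon)^{2/3},\ \epsilon^{-2}\big\}\ \text{ for } m\ge\epsilon^{-3/4},
\qquad \sqrt{m/\epsilon}\ \text{ for } m\le\epsilon^{-1/2}.
\]
For the remaining $m$ our bounds differ by at most $\epsilon^{-1/20}$, up to logarithms. Only evaluations are counted: between them, the method solves convex subproblems built from $m$ stored linearizations.
\end{abstract}

\noindent\textit{MSC:} 90C25, 90C06, 90C60, 65K05.

\section{Introduction}
We consider the problem
\begin{equation}\label{eq:prob}
F^*=\min_{x\in\Y\subseteq\mathbb{R}^n}F(x)\quad\text{subject to}\quad h_j(x)\le0\quad\forall j=1:m,
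\end{equation}
where $F$ and the $h_j$ are smooth convex functions, $\Y$ is a known compact convex set, and $m$ is large. A point is judged by its objective error and by its average violation $V(x)=\avg(h_j(x))_+$, where $(a)_+=\max(a,0)$. In this introduction all problem constants are of order one.

\medskip
\noindent\textit{Motivation}.
Scenario approximations of robust programs have one constraint per scenario \cite{CalCam}, so evaluating all of them at one point is expensive. A common response is to evaluate one random constraint per iteration. The usual guarantee is then $\mathcal{O}(\epsilon^{-2})$ iterations, which is regarded as optimal by analogy with stochastic optimization. But a finite list of smooth constraints offers more than a stochastic oracle does, because each constraint is seen repeatedly and its earlier linearizations remain valid. Our aim is to determine how much this is worth.

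\medskip
\noindent\textit{Related work}.
Among \textit{deterministic} methods, accelerated schemes that enforce all linearized constraints need $\mathcal{O}(\epsilon^{-1/2})$ passes over the list, that is, $\mathcal{O}(m\epsilon^{-1/2})$ evaluations; see Nesterov \cite[Section 2.3]{Nes18} and Zhang and Lan \cite{ZhaLan}. Each of their steps solves a convex program with $m$ affine constraints.

\textit{Stochastic} methods include random feasibility steps \cite{Ned,WanBer,NecSin}, primal-dual methods \cite{Xu} and hinge-proximal methods \cite{Raj}. Our starting point is the perturbed augmented Lagrangian method of Singh and Necoara \cite{SinNec}, from which we take the problem, the accuracy criterion and the uniform sampling of constraints. For convex objectives they report complexity $\tO(\epsilon^{-2})$ if the dual iterates are assumed bounded and $\tO(\epsilon^{-4})$ otherwise. When a bound on an optimal multiplier is available, one can instead minimize the exact penalty $F+V$. Stochastic subgradient steps do this with $\mathcal{O}(\epsilon^{-2})$ evaluations \cite{NemJud}. Smoothing \cite{Nes05} followed by accelerated variance reduction \cite{All} takes $\tO(m+\sqrt m/\epsilon)$. Woodworth and Srebro \cite{WooSre} showed that the latter bound is optimal for general Lipschitz sums with $m\le\epsilon^{-2}$, while smooth sums have complexity $\widetilde\Theta(m+\sqrt{m/\epsilon})$. The function $V$ lies between these two classes.

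For the \textit{maximum} of $m$ smooth functions, Carmon, Jambulapati, Jin and Sidford proved a lower bound of order $m\epsilon^{-1/3}+\sqrt{m/\epsilon}$ \cite{CJJS21} and the upper bound $\tO(m\epsilon^{-1/3}+\epsilon^{-2})$ \cite{CJJS24}. Their methods, like those of \cite{Cla,Mul}, choose adaptively which function to evaluate. For the average violation, with or without adaptive choice, the best general bound known to us is
\begin{equation}\label{eq:old}
\tO\big(\min\{m\epsilon^{-1/2},\ m+\sqrt m/\epsilon,\ \epsilon^{-2}\}\big).
\end{equation}

\medskip
\noindent\textit{Contributions}.
Under Assumptions \ref{as:smooth} and \ref{as:kkt} (smooth convex data, bounded domain and gradients, bounded multipliers) we prove the following.

(i) A \textit{damped prox-linear} method (DPL) solves \eqref{eq:prob} with
$\tO(m+\sqrt{m/\epsilon}+\min\{m\epsilon^{-1/4},(m/\epsilon)^{2/3}\})$
uniformly sampled evaluations (Theorem \ref{th:upper}). This is polynomially smaller than \eqref{eq:old} whenever $m=\epsilon^{-a}$ with $0<a<2$. For $m=1/\epsilon$ it replaces $\epsilon^{-3/2}$ by $\epsilon^{-5/4}$. The main idea is to use a smoothed penalty only as a damping term. Its bias is then divided by the number of outer iterations, so it can be made much smoother than the accuracy would normally allow. As in \cite{Nes18,ZhaLan}, the subproblems contain $m$ linearizations, and we claim no bound on arithmetic cost.

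(ii) The terms $m\epsilon^{-1/4}$ and $(m/\epsilon)^{2/3}$ are necessary in their respective ranges once $m\ge\epsilon^{-3/4}$ (Theorem \ref{th:lower}). This holds for feasibility problems on a ball of dimension polynomial in $m$. It covers every randomized method that queries in $\Y$ and whose order of constraints is independent of the answers, including uniform sampling, reshuffling and cyclic orders. The method may use unlimited memory and computation. Adaptive choice of the constraint is not covered.

(iii) In this model the complexity is therefore as follows, up to logarithmic factors (Corollary \ref{cor:table}).
\begin{center}
\begin{tabular}{lll}
\toprule
Number of constraints & Upper bound & Lower bound\\
\midrule
$m\le\epsilon^{-1/2}$ & $\sqrt{m/\epsilon}$ & the same\\
$\epsilon^{-1/2}<m<\epsilon^{-3/4}$ & $m\epsilon^{-1/4}$ & $\max\{\sqrt{m/\epsilon},m^{4/3}\}$\\
$\epsilon^{-3/4}\le m\le\epsilon^{-5/4}$ & $m\epsilon^{-1/4}$ & the same\\
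$\epsilon^{-5/4}\le m\le\epsilon^{-2}$ & $(m/\epsilon)^{2/3}$ & the same\\
$m\ge\epsilon^{-2}$ & $\epsilon^{-2}$ (classical) & the same\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textit{Content}.
Section 2 fixes the assumptions and the oracle model. Section 3 introduces the soft penalty and Section 4 the method. Section 5 proves the upper bounds and Section 6 the lower bounds.

\section{Notations and assumptions}
Norms are Euclidean unless marked otherwise. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write
\[
\ell_j(x;y)=h_j(y)+\langle\nabla h_j(y),x-y\rangle,\qquad
D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle .
\]

\begin{assumption}\label{as:smooth}
The set $\Y$ is closed and convex, with diameter at most $R$. The functions $F,h_1,\dots,h_m$ are convex and $L$-smooth on $\mathbb{R}^n$, and their gradients have norm at most $B$ on $\Y$.
\end{assumption}

\begin{assumption}\label{as:kkt}
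Problem \eqref{eq:prob} has a solution $x^*$ and a multiplier $\lambda^*\in[0,\frac12]^m$ such that
\[
F(x)-F^*+\avg(\lambda^*)^jh_j(x)\ge0\qquad\forall x\in\Y .
\]
\end{assumption}

The inequality follows from the KKT conditions, and the value $\frac12$ is a normalization. If only $\|\lambda^*\|_\infty\le\Lambda$ is known, with $\Lambda\ge\frac12$, we multiply the constraints by $2\Lambda$, which multiplies $L$ and $B$ by at most $2\Lambda$. Since $\Lambda$ can be large when few constraints are active, Corollary \ref{cor:nomult} gives a version without multipliers.

\begin{definition}
A point $x\in\Y$ is an \textit{$\epsilon$-solution} if $|F(x)-F^*|\le\epsilon$ and $V(x)\le\epsilon$.
\end{definition}

\begin{definition}\label{def:method}
A \textit{sampling method} knows $m,\Y,L,B,R$ and $\epsilon$. Independently of the functions, it draws a random seed, which determines indices $j_1,j_2,\ldots\in\{1,\dots,m\}$. At its $t$-th \textit{call} it chooses a point of $\Y$, using the seed and all earlier answers, and receives the values and gradients of $F$ and $h_{j_t}$ there. It finally outputs a point of $\Y$. Its cost is the number of calls.
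\end{definition}

Our method uses the weakest form of this access: the indices are independent and uniform, and each is revealed only after the point has been chosen. A \textit{full pass} at a point repeats that point for $\lceil m\ln(m/\zeta')\rceil$ calls, and sees every constraint with probability at least $1-\zeta'$.

By rescaling, the complexity depends only on $m$ and on the first two of the quantities
\begin{equation}\label{eq:par}
\sL=\frac{LR^2}{\epsilon},\qquad\sB=\frac{BR}{\epsilon},\qquad
\Gamma=\min\Big\{\sL^{1/4},\ \Big(\frac{\sB}{\sqrt m}\Big)^{2/3}\Big\}.
\end{equation}
We assume $\sL,\sB\ge1$, enlarging $L$ and $B$ if necessary. The notation $\tO$ hides powers of $\ln(2m\sL\sB/\zeta)$, where $\zeta$ is the allowed failure probability. \textit{From here to the end of Section \ref{sec:ball} we rescale so that $R=\epsilon=1$}, hence $L=\sL$ and $B=\sB$.

\section{The soft penalty and its properties}
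Let $f=F+V$. Assumption \ref{as:kkt} gives $F-F^*\ge-V/2$ on $\Y$, and so $f-F^*\ge V/2$. Thus $x^*$ minimizes $f$ on $\Y$, and for $x\in\Y$,
\begin{equation}\label{eq:exact}
f(x)-F^*\le\epsilon/2\quad\Longrightarrow\quad x\text{ is an $\epsilon$-solution}.
\end{equation}

We may assume that each $h_j$ is $B$-Lipschitz on all of $\mathbb{R}^n$. Indeed, $\inf_u\{h_j(u)+B\|\cdot-u\|\}$ is convex and $B$-Lipschitz, and it has the same values and gradients as $h_j$ on $\Y$. It is also $L$-smooth, because its conjugate is the restriction of the $1/L$-strongly convex function $h_j^*$ to a ball.

Fix an integer $T\ge2$ and define
\begin{equation}\label{eq:H}
\tau=\frac1T,\qquad\sigma=\frac T{64},\qquad\varphi(t)=8\sigma\ln(1+e^{t/\sigma}),\qquad H(x)=\avg\varphi(h_j(x)).
\end{equation}
The smoothing width $\sigma$ is of order $T$ times the target accuracy. We have $0<\varphi'<8$, $\varphi'(0)=4$ and $0<\varphi''\le2/\sigma$, and $\ln\varphi'$ is $1/\sigma$-Lipschitz. Hence each $\varphi\circ h_j$ is convex, nonnegative, $8B$-Lipschitz and $(8L+2B^2/\sigma)$-smooth. Since $x^*$ is feasible,
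\begin{equation}\label{eq:bias}
\tau H(x^*)\le8\tau\sigma\ln2\le1/8 .
\end{equation}

The next lemma says that $H$ controls the error of linearizing the constraints inside $V$, whatever the value of $\sigma$. It plays the role of relative smoothness \cite{BBT} for the nonsmooth function $V$.

\begin{lemma}\label{lem:model}
For all $x,y$,
\[
0\le V(x)-\avg(\ell_j(x;y))_+\le\tfrac12D_H(x,y).
\]
\end{lemma}

\begin{proof}
The first inequality is convexity. For the second, fix $j$ and put $a=h_j(x)$ and $b=h_j(y)$. Then
\[
D_{\varphi\circ h_j}(x,y)=D_\varphi(a,b)+\varphi'(b)D_{h_j}(x,y),
\]
and both terms are nonnegative.

\textit{Case 1}: $\varphi'(b)\ge2$. Then $(a)_+-(\ell_j(x;y))_+\le D_{h_j}(x,y)\le\frac12\varphi'(b)D_{h_j}(x,y)$.

\textit{Case 2}: $\varphi'(b)<2$, so that $b<0$. If $a\le0$ there is nothing to prove. If $a>0$, then
\[
D_\varphi(a,b)=\int_b^a(\varphi'(t)-\varphi'(b))\,dt\ge\int_0^a(4-2)\,dt=2a.
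\]
Averaging over $j$ proves the claim.
\end{proof}

\section{Damped prox-linear method}
Put $\beta_k=12B(1-\tau)^k$, and let $N$ be the first index with $\beta_N\le1/8$. Then $\beta_N\ge1/16$ and $N\le1+T\ln(96B)$. Set $\eta=10^{-3}/\big(N(L+B^2+T)\big)$.

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Algorithm DPL.} Choose $x_0=z_0\in\Y$. For $k=0,\dots,N-1$:
\begin{enumerate}
\item Make a full pass at $x_k$ and set $\lambda_k^j=\varphi'(h_j(x_k))$ for $j=1:m$.
\item Set $y_k=(1-\tau)x_k+\tau z_k$ and $\Y_k=(1-\tau)x_k+\tau\Y$. On $\Y_k$ define
\[
\psi_k(x)=\avg\Big[(\ell_j(x;x_k))_+-(1-\tau)\lambda_k^j\,\ell_j(x;x_k)\Big]+\frac{\beta_{k+1}T^2}2\|x-y_k\|^2,
\]
and let $\psi_k=+\infty$ elsewhere.
\item Find $x_{k+1}\in\Y_k$ within distance $\eta$ of the minimizer $\hat x_{k+1}$ of $\psi_k+F+H$.
\item Set $z_{k+1}=x_k+T(x_{k+1}-x_k)$.
\end{enumerate}
Output $x_N$.
\end{minipage}}
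\end{center}

Note that $z_{k+1}\in\Y$ and $y_k\in\Y_k\subseteq\Y$. After step 1 the function $\psi_k$ is known, so its proximal map costs no calls. It is strongly convex with modulus at least $T^2/16$. Step 3 is implemented in Section 5.

The outer loop has the form of a contracting proximal method \cite{DoiNes}. The hinge is never replaced by its smoothing: it stays in $\psi_k$ with linearized arguments. The soft penalty enters the optimality condition only through $\nabla H(\hat x_{k+1})-(1-\tau)\nabla H(x_k)$. Such gradient differences are known as Hessian-driven damping \cite{AABR,ACFR}, where they are formed from the objective itself. Discounting the previous multipliers by $1-\tau$ resembles the perturbation in \cite{SinNec}. Here the multipliers lie in $(0,8)$ for every $\tau$.

\section{Convergence analysis of DPL}
We first bound the error and the movement of the outer iterates. We then give two implementations of step 3, one for each term in $\Gamma$.

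\begin{theorem}\label{th:outer}
Let Assumptions \ref{as:smooth} and \ref{as:kkt} hold with $R=\epsilon=1$. For every $T\ge2$, the iterates of DPL satisfy
\[
f(x_N)-F^*\le\frac38,\qquad\sum_{i=0}^{k}\|\hat x_{i+1}-y_i\|^2\le\frac8{T^2}\quad\forall k<N.
\]
The second bound only requires step 3 to be accurate in the iterations before $k$.
\end{theorem}

\begin{proof}
Define $E(x)=f(x)-F^*+\tau\langle\nabla H(x),x-x^*\rangle$. By convexity, $H\ge0$ and \eqref{eq:bias},
\begin{equation}\label{eq:Elow}
E(x)\ge f(x)-F^*-\tfrac18\ge-\tfrac18\qquad\forall x\in\Y .
\end{equation}
Fix $k$ and abbreviate
\[
x=x_k,\quad x^+=\hat x_{k+1},\quad z^+=x+T(x^+-x),\quad g=\nabla H(x),\quad g^+=\nabla H(x^+).
\]
Let $M=F+\avg(\ell_j(\cdot\,;x))_+$ and $u=(1-\tau)x+\tau x^*\in\Y_k$. We have $x^+-y_k=\tau(z^+-z_k)$ and $u-x^+=\tau(x^*-z^+)$. The optimality condition for $x^+$ therefore gives
\[
M(x^+)\le M(u)+\langle g^+-(1-\tau)g,u-x^+\rangle+\beta_{k+1}\langle z^+-z_k,x^*-z^+\rangle .
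\]
The first term satisfies $M(u)\le f(u)\le(1-\tau)f(x)+\tau F^*$. The second term equals
\[
-\tau\langle g^+,x^+-x^*\rangle+(1-\tau)\tau\langle g,x-x^*\rangle-(1-\tau)\langle g^+-g,x^+-x\rangle .
\]
By $\tau\le\frac12$ and Lemma \ref{lem:model},
\[
(1-\tau)\langle g^+-g,x^+-x\rangle\ge\tfrac12D_H(x^+,x)\ge f(x^+)-M(x^+).
\]
Combining these relations yields
\[
E(x^+)\le(1-\tau)E(x)+\beta_{k+1}\langle z^+-z_k,x^*-z^+\rangle .
\]
Dividing by $\beta_{k+1}=(1-\tau)\beta_k$, we obtain the main recurrence
\begin{equation}\label{eq:rec}
\frac{E(x^+)}{\beta_{k+1}}+\frac12\|z^+-x^*\|^2+\frac{T^2}2\|x^+-y_k\|^2\le W_k:=\frac{E(x_k)}{\beta_k}+\frac12\|z_k-x^*\|^2 .
\end{equation}

It remains to account for inexactness. On $\Y$, the function $E$ is Lipschitz with constant $2B+\tau(8B+8L+2B^2/\sigma)\le38(L+B^2)$, and $\frac12\|\cdot-x^*\|^2$ is $1$-Lipschitz. Replacing $(x^+,z^+)$ by $(x_{k+1},z_{k+1})$ thus changes the first two terms of \eqref{eq:rec} by at most $(608(L+B^2)+T)\eta\le1/N$. Also $E(x_0)\le6B$, so $W_0\le1$.

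Summing \eqref{eq:rec} gives $W_N\le2$. Hence $E(x_N)\le1/4$, and \eqref{eq:Elow} proves the first claim. By \eqref{eq:Elow}, the first term of \eqref{eq:rec} is at least $-2$. Summing up to $k$ then gives $\frac{T^2}2\sum_{i\le k}\|\hat x_{i+1}-y_i\|^2\le4$.
\end{proof}

Both implementations of step 3 use the following result. It is \cite[Theorem 2.1]{All}, combined with strong convexity and Markov's inequality.

\begin{lemma}[Allen-Zhu]\label{lem:kat}
Let $g_1,\dots,g_m$ be convex and $L'$-smooth on $\mathbb{R}^n$. Let $\psi$ be closed and $\mu$-strongly convex, and let $G=\psi+\avg g_j$. Started at $\xi\in\operatorname{dom}\psi$, the Katyusha method returns a point of $\operatorname{dom}\psi$ that is within $\eta'$ of the minimizer of $G$ with probability at least $1-\zeta'$. It uses proximal maps of $\psi$ and
\[
\mathcal{O}\Big(\big(m+\sqrt{mL'/\mu}\big)\ln\Big(2+\frac{G(\xi)-\min G}{\mu\eta'^2\zeta'}\Big)\Big)
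\]
component gradients at points of $\operatorname{dom}\psi$, taken in full passes or at uniformly random indices.
\end{lemma}

In every use below, $T$, the initial gap and $1/\eta'$ are polynomially bounded in $m,L,B$. We describe the costs on the event that all runs of Lemma \ref{lem:kat} and all full passes succeed. Failures are accounted for in Theorem \ref{th:upper}.

\subsection{Solving the subproblem using the gradient bound}

\begin{lemma}\label{lem:A}
If $T\ge(B/\sqrt m)^{2/3}$, then DPL can be implemented with $\tO(mT+\sqrt{mL})$ calls.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:kat} with $\psi=\psi_k$, $g_j=F+\varphi\circ h_j$, $L'=9L+128B^2/T$ and $\mu=T^2/16$. One iteration costs
\[
\tO\big(m+\sqrt{mL}/T+\sqrt mB/T^{3/2}\big)=\tO\big(m+\sqrt{mL}/T\big),
\]
and there are $N=\tO(T)$ iterations.
\end{proof}

\subsection{Solving the subproblem using smoothness}\label{sec:ball}
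When $B$ is large, we also move the linear part of the constraints in $H$ into the known term. This works on balls of radius
\[
\rho=\sqrt{\sigma/(100L)},
\]
where linearizing $h_j$ changes $\varphi'(h_j)$ by a bounded factor. The use of such balls for exponential weights comes from \cite{CJJS21,CJJS24}. We need a linearly convergent solver on them whose cost depends on $B$ only through logarithms.

\begin{lemma}\label{lem:ball}
Let $c\in\Y_k$, and let $1/\eta''$ be polynomially bounded in $m,L,B$. The minimizer of $\psi_k+F+H$ over $\{x\in\Y_k:\|x-c\|\le\rho\}$ can be approximated within $\eta''$, by a point of this set, with $\tO(m+\sqrt{mL}/T)$ calls.
\end{lemma}

\begin{proof}
Let $\psi$ be $\psi_k$ plus the indicator of the ball, and let $\mu=T^2/16$. Let $x^\circ$ be the minimizer in question and $\lambda^\circ_j=\varphi'(h_j(x^\circ))$. Start from $\xi=c$ and $\lambda=(1,\dots,1)$, and iterate
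\begin{equation}\label{eq:inner}
\begin{aligned}
\xi^+&=\arg\min_x\Big\{\psi(x)+F(x)+\avg\big[\varphi(\ell_j(x;\xi))+2\lambda_jD_{h_j}(x,\xi)\big]\Big\},\\
\lambda_j^+&=\varphi'(\ell_j(\xi^+;\xi)).
\end{aligned}
\end{equation}
After a full pass at $\xi$, the unknown part of this objective is the average of the $17L$-smooth functions $F+2\lambda_jh_j$. The known part is $\mu$-strongly convex. So Lemma \ref{lem:kat} performs one step with $\tO(m+\sqrt{mL}/T)$ calls. We show that logarithmically many steps suffice.

Consider an exact step. Drop the index $j$, write $\mathbb{E}_j$ for the average over $j$, and put
\[
a=D_h(x^\circ,\xi),\quad a^+=D_h(x^\circ,\xi^+),\quad d=D_h(\xi^+,\xi),\quad t^+=\ell(\xi^+;\xi),\quad t^\circ=h(x^\circ).
\]
The optimality conditions at $\xi^+$ and $x^\circ$, with the strong convexity of $\psi+F$, give
\[
\mu\|\xi^+-x^\circ\|^2\le\mathbb{E}_j\big\langle\lambda^+\nabla h(\xi)-\lambda^\circ\nabla h(x^\circ)+2\lambda(\nabla h(\xi^+)-\nabla h(\xi)),\ x^\circ-\xi^+\big\rangle .
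\]
We substitute
\begin{gather*}
\langle\nabla h(\xi),x^\circ-\xi^+\rangle=t^\circ-a-t^+,\qquad
\langle\nabla h(x^\circ),\xi^+-x^\circ\rangle\le t^++d-t^\circ,\\
\langle\nabla h(\xi^+)-\nabla h(\xi),x^\circ-\xi^+\rangle=a-a^+-d,
\end{gather*}
and obtain
\begin{equation}\label{eq:mono}
\mu\|\xi^+-x^\circ\|^2+\mathbb{E}_j\big[(\lambda^+-\lambda^\circ)(t^+-t^\circ)+2\lambda a^+\big]\le\mathbb{E}_j\big[(2\lambda-\lambda^+)a+(\lambda^\circ-2\lambda)d\big].
\end{equation}

Let $e=(\sqrt\lambda-\sqrt{\lambda^\circ})^2$ and $e^+=(\sqrt{\lambda^+}-\sqrt{\lambda^\circ})^2$. Since $\ln\varphi'$ is increasing and $1/\sigma$-Lipschitz,
\[
(\lambda^+-\lambda^\circ)(t^+-t^\circ)\ge\sigma(\lambda^+-\lambda^\circ)(\ln\lambda^+-\ln\lambda^\circ)\ge4\sigma e^+ .
\]
Next, $|\lambda-\lambda^\circ|\le2\sqrt{\lambda^\circ e}+e\le\lambda^\circ/10+11e$, and likewise for $\lambda^+$. All three points lie in the ball, so $a,a^+,d\in[0,\Delta]$ with $\Delta=2L\rho^2=\sigma/50$. Therefore
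\begin{gather*}
2\lambda a^+\ge1.8\lambda^\circ a^+-22\Delta e,\qquad(\lambda^\circ-2\lambda)d\le22\Delta e,\\
(2\lambda-\lambda^+)a\le1.3\lambda^\circ a+22\Delta e+11\Delta e^+ .
\end{gather*}
Define $\Phi(\xi,\lambda)=\mathbb{E}_j[\lambda^\circ a+2\sigma e]$. Since $4\sigma-11\Delta\ge3.6\sigma$ and $66\Delta\le2.6\sigma$, inequality \eqref{eq:mono} yields
\begin{equation}\label{eq:contr}
\mu\|\xi^+-x^\circ\|^2+1.8\,\Phi(\xi^+,\lambda^+)\le1.3\,\Phi(\xi,\lambda).
\end{equation}

Now suppose $\xi^+$ is computed within $\eta'$ and $\lambda^+$ is formed from the computed point. The map $\xi'\mapsto\Phi\big(\xi',(\varphi'(\ell_j(\xi';\xi)))_j\big)$ is $32(L+B)$-Lipschitz on $\Y$, because $D_h(x^\circ,\cdot)$ is $(2B+L)$-Lipschitz there and $\sqrt{\varphi'}$ is $\sqrt2/\sigma$-Lipschitz. The computed iterates thus satisfy
\[
\Phi_{i+1}\le\tfrac34\Phi_i+32(L+B)\eta',\qquad\Phi_0\le17\sigma .
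\]
For a polynomially small $\eta'$, inequality \eqref{eq:contr} gives accuracy $\eta''$ after logarithmically many steps.
\end{proof}

\begin{lemma}\label{lem:B}
If $T\ge L^{1/4}$, then DPL can be implemented with $\tO(mT+\sqrt{mL})$ calls.
\end{lemma}

\begin{proof}
Fix $k$, write $\hat x=\hat x_{k+1}$, and put $\eta''=\min\{\eta,\rho/4,\rho^2/64\}$. Start from $c_0=y_k$, and let $c_{i+1}$ be the output of Lemma \ref{lem:ball} for the center $c_i$. Stop and return $c_{i+1}$ as soon as $\|c_{i+1}-c_i\|\le\rho/2$.

Let $\hat c$ be the exact minimizer for the center $c_i$. If we stop, then $\|\hat c-c_i\|<\rho$. Hence $\hat c=\hat x$ and step 3 is accurate.

Otherwise $\|\hat c-c_i\|\ge\rho/4$. Moreover $\langle\hat c-c_i,\hat x-\hat c\rangle\ge0$, since if this failed, a short move from $\hat c$ toward $\hat x$ would stay in the ball and lower the objective. As $\Y$ has diameter at most one,
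\[
\|c_{i+1}-\hat x\|^2\le\|\hat c-\hat x\|^2+2\eta''\le\|c_i-\hat x\|^2-\frac{\rho^2}{16}+2\eta''\le\|c_i-\hat x\|^2-\frac{\rho^2}{32}.
\]
So iteration $k$ uses at most $1+32\|\hat x_{k+1}-y_k\|^2/\rho^2$ balls. By Theorem \ref{th:outer}, the total number of balls is at most
\[
N+\frac{256}{T^2\rho^2}=N+\mathcal{O}(L/T^3)=\tO(T).
\]
Each costs $\tO(m+\sqrt{mL}/T)$ calls.
\end{proof}

\subsection{Complexity for convex and strongly convex objectives}
We now return to general $R$ and $\epsilon$.

\begin{theorem}\label{th:upper}
Let Assumptions \ref{as:smooth} and \ref{as:kkt} hold, and let $\zeta\in(0,1)$. With $T=\max\{2,\lceil\Gamma\rceil\}$, DPL can be implemented with
\begin{equation}\label{eq:upper}
\tO\big(m+\sqrt{m\sL}+m\Gamma\big)
\end{equation}
calls at independent uniform indices. With probability at least $1-\zeta$, its output satisfies $f(x_N)-F^*\le\epsilon/2$ and is an $\epsilon$-solution.
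\end{theorem}

\begin{proof}
This $T$ satisfies the hypothesis of Lemma \ref{lem:A} or of Lemma \ref{lem:B}. As long as no subroutine fails, the number of runs of Lemma \ref{lem:kat} and of full passes is at most a known bound $N'$, which is polynomial in $m,\sL,\sB$ and $\ln(1/\zeta')$. Choose $\zeta'$ with $N'\zeta'\le\zeta$, and stop the method if it exceeds the resulting budget of calls. A union bound, Theorem \ref{th:outer} and \eqref{eq:exact} finish the proof.
\end{proof}

Both errors are at most $BR$ on $\Y$. Taking $\zeta=1/(2\sB)$ therefore bounds their expectations by $2\epsilon$, which is the criterion of \cite{SinNec}. If objective values below $F^*$ are acceptable, no multiplier is needed.

\begin{corollary}\label{cor:nomult}
Let Assumption \ref{as:smooth} hold and let \eqref{eq:prob} be feasible. With the number of calls \eqref{eq:upper} one can find, with probability at least $1-\zeta$, a point $x\in\Y$ with $F(x)\le F^*+\epsilon$ and $V(x)\le\epsilon$.
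\end{corollary}

\begin{proof}
For a level $t$, consider the problem with zero objective whose $2m$ constraints are the $h_j$ and $m$ copies of $F-t$. One call to \eqref{eq:prob} simulates one call to it. For $t\ge F^*$ it satisfies Assumption \ref{as:kkt} with $\lambda^*=0$. Run Theorem \ref{th:upper} on it with accuracy $\epsilon/4$. Accept $t$ if a full pass at the output shows $V(x)+(F(x)-t)_+\le\epsilon/2$. A level $t\ge F^*$ is accepted with high probability.

Bisect on $[F(x_0)-BR,F(x_0)+BR]$, which contains $F^*$. After $\mathcal{O}(\ln(2\sB))$ runs we obtain an accepted level $t\le F^*+\epsilon/2$. Its output is the required point.
\end{proof}

\begin{corollary}
Let Assumptions \ref{as:smooth} and \ref{as:kkt} hold, and let $F$ be $\mu$-strongly convex with $\mu>0$. Then an $\epsilon$-solution can be found with probability at least $1-\zeta$ using
\[
\tO\Big(m+\sqrt{mL/\mu}+m\min\Big\{\Big(\frac L\mu\Big)^{1/4},\Big(\frac{B^2}{m\mu\epsilon}\Big)^{1/3}\Big\}\Big)
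\]
uniformly sampled calls. Here $\tO$ also hides logarithms of $L/\mu$ and $2+B^2/(\mu\epsilon)$.
\end{corollary}

\begin{proof}
If $f(x)-F^*\le\epsilon'$, strong convexity gives $\|x-x^*\|\le\sqrt{2\epsilon'/\mu}$. Intersect $\Y$ with the ball of this radius around $x$ and apply Theorem \ref{th:upper} with accuracy $\epsilon'$. This halves the bound on $f-F^*$, with $\sL=8L/\mu$ and $\sB=\mathcal{O}(1+B/\sqrt{\mu\epsilon'})$. Start from $\epsilon'=2BR$ and repeat until the bound is at most $\epsilon/2$.
\end{proof}

\section{Lower bounds}
In this section $c$ and $C$ denote positive absolute constants. The hard problems have $F=0$ and are feasible, so Assumption \ref{as:kkt} holds with $\lambda^*=0$.

\begin{theorem}\label{th:lower}
Let $m\ge2$ and $\Gamma'=\min\{\Gamma,m^{1/3}\}\ge C(\ln m)^2$. For every sampling method with at most
\[
c\,m\,\Gamma'/(\ln m)^2
\]
calls, there is a problem satisfying Assumptions \ref{as:smooth} and \ref{as:kkt} on which the output has $V>\epsilon$ with probability at least $9/10$. In this problem $F=0$ and $\Y$ is a ball of dimension polynomial in $m$.
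\end{theorem}

The construction passes a value along a hidden path in a wide layered graph. At each node, a random pattern of constraints copies the value into auxiliary variables. A \textit{planted} inequality passes the full value from these variables to the next node of the path. Other inequalities, the \textit{masks}, pass at most a quarter of it to each child. The masks hide the planted inequality until a constant fraction of the pattern has been read, and a sampling method needs order $m$ calls to do so.

We use several known tools: polynomial set designs \cite{NisWig}, the interpolation norm that governs tails of random sums \cite{Mon}, and local smoothing of a maximum \cite{GuzNem}. Hiding one function behind another is in the spirit of the wall function of \cite{Bub}.

\subsection{The hard problem}
Let $w=\lceil4\log_2m\rceil$, let $K\ge w$ be an integer, and let $q\in[10^8Kw,\,2\cdot10^8Kw]$ be a prime. Assume $m\ge2Kq^2$, and put
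\[
d=\Big\lfloor\frac m{2Kq^2}\Big\rfloor,\quad\nu=qd,\quad p=\frac1{1200},\quad\kappa=\frac{p\nu}2,\quad A=\frac1{3\sqrt K},\quad\delta=\frac{A}{10^4K}.
\]

\noindent\textit{The graph}. Each layer $s=0:K$ has one node for every word in $\{0,1\}^w$. For $s<K$, the node with word $(u_1,\dots,u_w)$ has two children in layer $s+1$, with words $(u_2,\dots,u_w,a)$ for $a\in\{0,1\}$. The hidden path starts at the zero word $v_0$ of layer $0$. The node $v_{s+1}$ is the child of $v_s$ given by an independent fair bit $a_s$. For $s\ge w$, the word of $v_s$ is $(a_{s-w},\dots,a_{s-1})$.

\medskip
\noindent\textit{The patterns}. Let $I=\{0,\dots,K-1\}\times\mathbb{F}_q^2\times\{1,\dots,d\}$, so that $|I|\le m/2$. To a node $u$ in layer $s<K$ assign the set
\[
U_u=\Big\{\Big(s,\alpha,\sum_{r=1}^wu_r\alpha^{r-1},i\Big):\alpha\in\mathbb{F}_q,\ i=1:d\Big\}\subset I .
\]
Then $|U_u|=\nu$. Sets from different layers are disjoint, and two different sets from one layer share at most $w\nu/q$ elements. Draw independent Bernoulli$(p)$ bits $b_{u,i}$ for $i\in U_u$, and set $b_{u,i}=0$ otherwise. Write $b_u$ for the resulting vector and $|b_u|$ for its number of ones. Call the draw \textit{regular} if $\kappa\le|b_u|\le4\kappa$ for all $u$ in layers $0:K-1$.

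\medskip
\noindent\textit{The variables}. A point $z=(x,y)$ has a coordinate $x_u$ for each node and a coordinate $y_i$ for each $i\in I$. We use the Euclidean norm
\[
\|z\|^2=\|x\|_2^2+\|y\|_2^2/\nu,
\]
which is the standard norm after rescaling $y$. Let $\Y$ be its unit ball.

For a convex $G$-Lipschitz function $g$, define
\[
S[g](z)=\min_{z'}\big\{\delta g(z')+\tfrac12\|z-z'\|^2\big\},
\]
and call the minimizer $z'$ the prox point. The function $S[g]$ is convex, $1$-smooth and $\delta G$-Lipschitz, its gradient is $z-z'$, and
\begin{equation}\label{eq:env}
\delta g-\delta^2G^2/2\le S[g]\le\delta g .
\end{equation}
We will use the following locality property.
\begin{itemize}
\item[(P)] If $g'\le g$ are convex and agree at the prox point of $g'$ at $z$, then this is also the prox point of $g$. Hence $S[g]$ and $S[g']$ have the same value and gradient at $z$.
\end{itemize}

\noindent\textit{The constraints}. For each $i\in I$ there is a \textit{copy constraint}
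\[
h_i(z)=S[e_i](z)-\delta y_i,\qquad e_i(z)=\max\big(\{0\}\cup\{x_u-\delta:b_{u,i}=1\}\big).
\]
Define a norm on $\mathbb{R}^\nu$ by
\[
\mathcal M(t)=\min_{t=t'+t''}\big\{\|t'\|_1+3p\sqrt\nu\,\|t''\|_2\big\}.
\]
Let $g$ be the maximum of the following pieces:
\begin{align*}
&A-x_{v_0},&&\text{the root piece};\\
&\mathcal M(y_{U_u})/\kappa-x_{u'}-\delta,&&\text{a mask, for each node $u$ and each child $u'$};\\
&\langle b_{v_s},y\rangle/\max\{|b_{v_s}|,\kappa\}-x_{v_{s+1}}-\delta,&&\text{planted piece $s$, for }s=0:K-1.
\end{align*}
Here $\langle b,y\rangle=\sum_ib_iy_i$. In the norm $\|\cdot\|$, the $y$-part of a mask is $6$-Lipschitz and that of a planted piece is $\sqrt{2400}$-Lipschitz. So $g$ is convex and $49$-Lipschitz.

The other $m-|I|\ge m/2$ constraints all equal $S[g]$. Finally, the $m$ constraints are numbered by an independent uniform permutation. All of them are convex, $1$-smooth and $2\delta\sqrt\nu$-Lipschitz.

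\subsection{Properties of the hard problem}

\begin{lemma}\label{lem:feas}
For a regular draw, the constraints have a feasible point in $\Y$.
\end{lemma}

\begin{proof}
Let $r(u)$ be the least number of steps from a node of the path to $u$, with $r(u)=\infty$ if there is no such route. Put $x_u=A4^{-r(u)}$ and $y_i=\max_ub_{u,i}x_u$. A layer has at most $2^r$ nodes with $r(u)=r$. Hence, in each layer, $\sum_ux_u\le2A$ and $\sum_ux_u^2\le\frac87A^2$. Since $\|y\|_2^2\le\nu\|x\|_2^2$, we get $\|z\|^2\le\frac{16}7(K+1)A^2\le1$.

We have $e_i(z)\le y_i$, so the copy constraints hold by \eqref{eq:env}. The root piece and the planted pieces are nonpositive, because $x_{v_s}=A$ and $y_i\le A$.

For a mask at $u$, take $t''=\min\{y,x_ub_u\}$ on $U_u$, and let $t'$ be the remainder. Each entry of $t'$ is at most the sum of $x_{\tilde u}$ over the nodes $\tilde u\ne u$ whose set contains its index. So $\|t'\|_1\le2Aw\nu/q$, while $\|t''\|_2\le x_u\sqrt{2p\nu}$. Therefore
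\[
\frac{\mathcal M(y_{U_u})}\kappa\le6\sqrt{2p}\,x_u+\frac{4Aw}{pq}\le\frac{x_u}4+\delta\le x_{u'}+\delta
\]
for each child $u'$, since $r(u')\le r(u)+1$. Thus $g(z)\le0$ and $S[g](z)\le0$.
\end{proof}

\begin{lemma}\label{lem:end}
Let $\epsilon_0=\delta\kappa A/(4m)$. For a regular draw, $V(z)\le\epsilon_0$ implies $x_{v_K}\ge A/2$.
\end{lemma}

\begin{proof}
At least half of the constraints equal $S[g]$, so $S[g](z)\le2\epsilon_0$. Since $\kappa K\le m/q$, we have $2\epsilon_0\le\delta^2$. Then \eqref{eq:env} gives $g(z)\le1202\,\delta$.

If $b_{v_s,i}=1$, applying \eqref{eq:env} to $e_i$ gives $y_i\ge x_{v_s}-\frac32\delta-(h_i(z))_+/\delta$. Average this over the pattern of $v_s$ and use planted piece $s$:
\[
x_{v_{s+1}}\ge x_{v_s}-1205\,\delta-\frac1{\delta\kappa}\sum_{i\in U_{v_s}}(h_i(z))_+ .
\]
The sets $U_{v_s}$ are disjoint, and $x_{v_0}\ge A-1202\,\delta$. Summing over $s$ yields
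\[
x_{v_K}\ge A-1205(K+1)\delta-\frac{m\epsilon_0}{\delta\kappa}\ge A-0.241A-\frac A4\ge\frac A2.\qedhere
\]
\end{proof}

The next lemma shows that order $m$ calls reveal only $w$ further steps of the path.

\begin{lemma}\label{lem:info}
Let a sampling method make at most $\lfloor p^2m/6\rfloor\lfloor K/w\rfloor$ calls. With probability at least $9/10$ over the problem and the seed, the draw is regular and the output has $x_{v_K}\le\delta$.
\end{lemma}

\begin{proof}
Split the calls into phases $k=0,\dots,\lfloor K/w\rfloor-1$ of $\lfloor p^2m/6\rfloor$ calls each. We analyze a \textit{simulated run}. Copy constraints are answered truthfully. In phase $k$, calls to $S[g]$ are answered with $S[g_k]$, where $g_k$ omits the planted pieces with $s\ge kw$.

The simulation can read the pattern bits only when it needs them. At the start of phase $k$ it reads $b_{v_s}$ for all $s<kw$. At a call to $h_i$ at $(x,y)$, it reads $b_{u,i}$ only for the nodes with $x_u>\delta$. To see that this suffices, drop the other pieces of $e_i$. The prox point then keeps the other coordinates $x_u$ unchanged, so the dropped pieces are nonpositive there, and (P) applies.

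There are at most $mK$ calls. The parameters satisfy
\[
\delta^{-2}\le m,\qquad(mK+1)K\le m^2,\qquad2^w\ge m^4,\qquad p^2\nu\ge69Kw .
\]
We show that each of four events in the simulated run has probability at most $1/m$.

(a) \textit{A query in some phase $k$ has $x_{v_s}>\delta$ for some $s\ge(k+1)w$, or the output has $x_{v_K}>\delta$.}
Up to the end of phase $k$, the run depends on the path only through the bits $a_s$ with $s<kw$. For $s\ge(k+1)w$, the node $v_s$ is therefore uniform in its layer and independent of these queries. The same holds for $v_K$ and the output. A point of $\Y$ has at most $\delta^{-2}$ coordinates $x_u>\delta$. So the probability is at most $(mK+1)K\delta^{-2}2^{-w}\le1/m$.

(b) \textit{Some phase calls more than $p^2\nu$ distinct constraints of some $U_{v_s}$.}
The indices are independent of the permutation. With $r=\lceil p^2\nu\rceil$, the probability is at most $K^2\binom\nu r(p^2/6)^r\le K^22^{-r}\le1/m$.

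(c) \textit{At a call to $S[g_k]$ with prox point $(x',y')$, there is $s\ge kw$ such that at most $p^2\nu$ bits of $b_{v_s}$ have been read and $\langle b_{v_s},y'\rangle>\mathcal M(y'_{U_{v_s}})$.}
Condition on the path, the permutation, the seed and all bits read before this call. Then $y'$ is fixed, and the unread bits are still independent Bernoulli$(p)$. Let $y'_{U_{v_s}}=t'+t''$ be an optimal decomposition. We have $\langle b_{v_s},t'\rangle\le\|t'\|_1$.

In $\langle b_{v_s},t''\rangle$, the bits already read contribute at most $p\sqrt\nu\|t''\|_2$, by Cauchy--Schwarz. The mean contribution of the unread bits is at most the same amount. By Hoeffding's inequality, their contribution exceeds its mean by more than $p\sqrt\nu\|t''\|_2$ with probability at most $e^{-2p^2\nu}$. Outside this event, $\langle b_{v_s},y'\rangle\le\mathcal M(y'_{U_{v_s}})$. A union bound over the calls and over $s$ gives $m^2e^{-2p^2\nu}\le1/m$.

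(d) \textit{The draw is not regular.}
By Hoeffding's inequality, this has probability at most $2K2^we^{-p^2\nu/2}\le1/m$.

Suppose none of the four events occurs, and consider a call to $S[g_k]$ and some $s\ge kw$. Since (a) fails, no bit of $b_{v_s}$ was read before phase $k$. Since (b) fails, at most $p^2\nu$ of them have been read in phase $k$. Since (c) fails and $\mathcal M\ge0$, planted piece $s$ is at most the mask for $(v_s,v_{s+1})$ at the prox point. Hence $g=g_k$ there, and by (P) the simulated answer is the true one.

By induction over the calls, the true run equals the simulated run. Its output has $x_{v_K}\le\delta$, again because (a) fails. Finally, $4/m\le1/10$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Up to absolute constants, $\nu\asymp m/(K^2w)$, $\delta\asymp K^{-3/2}$ and $\epsilon_0\asymp1/(K^4w)$. The hard problem has smoothness $1$, diameter $2$ and gradient bound $2\delta\sqrt\nu$. At accuracy $\epsilon_0$, its parameters \eqref{eq:par} are therefore
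\[
\sL_0=\mathcal{O}(K^4w),\qquad\sB_0=\mathcal{O}\big(\sqrt m\,K^{3/2}w^{1/2}\big).
\]
Take $K=\lfloor c'\Gamma'/w\rfloor$ with a small absolute constant $c'$. Then $\sL_0\le\sL$, $\sB_0\le\sB$ and $2Kq^2\le m$. If $C$ is large, then also $K\ge w$. After rescaling, every regular draw is an admissible problem by Lemma \ref{lem:feas}, and $\epsilon_0$ becomes $\epsilon$.

The budget in Lemma \ref{lem:info} is at least $cm\Gamma'/(\ln m)^2$. By Lemmas \ref{lem:end} and \ref{lem:info}, with probability at least $9/10$ the draw is regular and the output has $V>\epsilon$. Hence some fixed regular problem has failure probability at least $9/10$.
\end{proof}

\subsection{Few constraints and the resulting complexity}
For small $m$, a standard chain in the style of \cite{WooSre,CJJS21} suffices. We include the argument for our model.

\begin{proposition}\label{pr:chain}
Let $\sB\ge\sL\ge Cm$. For every sampling method with at most $c\sqrt{m\sL}$ calls, there is a problem with $F=0$ satisfying Assumptions \ref{as:smooth} and \ref{as:kkt} on which the output has $V>\epsilon$ with probability at least $9/10$.
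\end{proposition}

\begin{proof}
Let $K=\lfloor\sqrt{\sL/(160m)}\rfloor\ge30$, $A=K^{-1/2}$ and $\delta=A/(8K)$. Take $K$ blocks of $W$ coordinates, and let $\Y$ be the unit ball. For $s=1:K$, choose independently a uniform coordinate $v_s$ in block $s$ and a uniform index $i_s\in\{1,\dots,m\}$. With the convention $x_{v_0}=A$, put
\[
h_j(x)=\sum_{s:\,i_s=j}(x_{v_{s-1}}-x_{v_s}-2\delta)_+^2 .
\]
These functions are convex and $8$-smooth. They vanish, with their gradients, at the point of $\Y$ with $x_{v_s}=A$ for all $s$, so they are $16$-Lipschitz on $\Y$. If $|x_{v_K}|\le\delta$, Cauchy--Schwarz gives $V(x)\ge1/(4mK^2)$. At accuracy $1/(5mK^2)$, both parameters $\sL$ and $\sB$ of this problem equal $160mK^2$, so it is admissible after rescaling.

Simulate the method with a counter $s$, initially $0$. When the index of a call equals $i_{s+1}$, increase $s$ by one. Answer each call using only the terms $1,\dots,s$. The answers are true unless a query has $|x_{v_r}|>\delta$ for some $r$ above the value of the counter before that call. Such a $v_r$ is independent of the query. For large $W$, this happens at some query or at the output with probability at most $1/20$.

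Given the earlier increases, each increase takes more than $m/2$ calls with probability at least $1/2$. By Hoeffding's inequality, with probability at least $1-e^{-K/8}\ge19/20$ the counter is below $K$ after $mK/8$ calls. Outside these two exceptional events, the output has $|x_{v_K}|\le\delta$.
\end{proof}

\begin{corollary}\label{cor:table}
Let $L=B=R=1$ and let $\epsilon$ be sufficiently small. Let $Q$ be the least number of calls with which a sampling method finds an $\epsilon$-solution with probability $2/3$, on all problems satisfying Assumptions \ref{as:smooth} and \ref{as:kkt} in all dimensions. Up to powers of $\ln(1/\epsilon)$,
\[
Q\asymp\begin{cases}\sqrt{m/\epsilon},&m\le\epsilon^{-1/2},\\[2pt]
\min\{m\epsilon^{-1/4},\,(m/\epsilon)^{2/3},\,\epsilon^{-2}\},&m\ge\epsilon^{-3/4}.\end{cases}
\]
For $\epsilon^{-1/2}<m<\epsilon^{-3/4}$, and up to the same factors, $Q$ lies between $\max\{\sqrt{m/\epsilon},m^{4/3}\}$ and $m\epsilon^{-1/4}$. The ratio of these bounds is at most $\epsilon^{-1/20}$.
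\end{corollary}

\begin{proof}
Here $\sL=\sB=1/\epsilon$ and $m\Gamma=\min\{m\epsilon^{-1/4},(m/\epsilon)^{2/3}\}$. For $m\le\epsilon^{-2}$, the upper bounds follow from Theorem \ref{th:upper}. For larger $m$, the projected stochastic subgradient method applied to $f$ has expected error $\mathcal{O}(k^{-1/2})$ after $k$ calls \cite{NemJud}. Markov's inequality and \eqref{eq:exact} then give $Q=\mathcal{O}(\epsilon^{-2})$.

Let $m_0=\lfloor\epsilon^{-2}/\ln^7(1/\epsilon)\rfloor$. For $m\le\epsilon^{-3/4}$, Proposition \ref{pr:chain} gives the lower bound $\sqrt{m/\epsilon}$. For $\epsilon^{-1/2}\le m\le m_0$, Theorem \ref{th:lower} applies. It has $\Gamma'=m^{1/3}$ if $m\le\epsilon^{-3/4}$ and $\Gamma'=\Gamma$ otherwise.

For $m>m_0$, take the hard problems with $m_0$ constraints and $\sL=\sB=1/(2\epsilon)$. Multiply each constraint by two, repeat it $\lfloor m/m_0\rfloor$ times, and add zero constraints to reach $m$. This does not decrease $V$, and a sampling method for the larger problem gives one for the smaller. So $Q\ge\epsilon^{-2}$ up to logarithms.

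In the intermediate range, the ratio of the bounds is largest at $m=\epsilon^{-3/5}$, where it equals $\epsilon^{-1/20}$.
\end{proof}

\section{Conclusions}
Using a soft penalty as a damping term in a prox-linear method divides its bias by the number of outer iterations. For smooth convex programs with bounded data and multipliers, this gives the bounds $m\epsilon^{-1/4}$ and $(m/\epsilon)^{2/3}$ on the number of sampled constraint evaluations, in addition to the finite-sum cost $m+\sqrt{m/\epsilon}$. With unit constants and in high dimension, the complexity of sampling methods is now determined up to logarithms outside the range $\epsilon^{-1/2}<m<\epsilon^{-3/4}$.

We have not closed that range. Two further questions remain open. One is whether choosing the constraints adaptively lowers the complexity; the proof of Theorem \ref{th:lower} uses the independence of the indices only in event (b). The other is whether the same number of evaluations can be reached with cheap iterations and without storing $m$ gradients.

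\end{document}
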